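# An O(1/t²) nonergodic complexity of the generalized Peaceman–Rachford splitting method for sums of univariate convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Peng proved that the squared residual of the generalized Peaceman–Rachford splitting method (GPRSM) is $\mathcal O(1/t)$ after $t$ iterations. This order is optimal for general convex objectives. We improve it to $\mathcal O(1/t^2)$, without changing the method, when the objective with its set constraints is a sum of univariate convex functions of linear forms that obeys the subdifferential sum rule. These functions need not be smooth, strongly convex or polyhedral, and the constant does not depend on them. Multivariate terms are allowed if each is smooth or strongly convex. For coordinatewise separable problems with a fixed nonzero constraint matrix and fixed parameters, the worst-case ratio of the squared residual to the squared initial distance is exactly $(1+o(1))/t^2$. One unrestricted bivariate term can restore the order $1/t$.

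**Key Words:** Convex minimization; Generalized Peaceman–Rachford splitting method; Iteration complexity; Last iterate; Monotropic programming.

## 1 Introduction

This paper concerns the two-block convex program

$$\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}.\tag{1.1}$$

Here $f,g$ are closed proper convex functions, $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are closed convex sets, and $b\in\mathbb R^l$. The GPRSM of Sun and Liu [1] is

$$\begin{cases}
x^{k+1}\in\arg\min_{x\in\mathcal X}\{f(x)-(\lambda^k)^\top Ax+\frac\rho2\|Ax+By^k-b\|^2+\frac12\|x-x^k\|_{G_1}^2\},\\
\lambda^{k+\frac12}=\lambda^k-\gamma\rho(Ax^{k+1}+By^k-b),\\
y^{k+1}\in\arg\min_{y\in\mathcal Y}\{g(y)-(\lambda^{k+\frac12})^\top By+\frac\rho2\|\alpha(Ax^{k+1}+By^k-b)+B(y-y^k)\|^2\\
\hspace{9em}+\frac12\|y-y^k\|_{G_2}^2\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\rho\big(\alpha(Ax^{k+1}+By^k-b)+B(y^{k+1}-y^k)\big).
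\end{cases}\tag{1.2}$$

We assume throughout that $\rho>0$, $\theta:=\alpha+\gamma\in(0,2)$ and $G_1,G_2\succeq0$, that the subproblems are solvable, and that (1.1) has a KKT point $w^*$. The choice $\alpha=1$, $\gamma=0$, $G_1=G_2=0$ gives the alternating direction method of multipliers (ADMM).

Write $w^k=(x^k,y^k,\lambda^k)$ and $R=\|w^0-w^*\|_{\mathcal T}$, with $\mathcal T$ as in (2.2). Zhang and Peng [2] proved an $\mathcal O(1/t)$ bound for the gap at an averaged iterate, and the nonergodic bound

$$\|w^t-w^{t+1}\|_{\mathcal T}^2=\mathcal O(1/t).\tag{1.3}$$

Corresponding results for ADMM and generalized ADMM are in [3, 4, 5]. For relaxed Peaceman–Rachford splitting, Davis and Yin [6] obtained $o(1/t)$ on each fixed problem and showed that the exponent is optimal in Hilbert space. Chen et al. [7] recently gave examples in a fixed dimension on which the squared KKT residual of ADMM is at least of order $1/t$, both at the last iterate and at the average.

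The faster rates known to us are of three kinds. Halpern acceleration gives $\mathcal O(1/t^2)$ by modifying the iteration [8]. Piecewise linear-quadratic problems admit linear rates [9], with constants that depend on the objective and on $b$. Finally, Douglas–Rachford splitting has squared residual $\mathcal O(1/t^2)$ on the real line [6], and also when one function is smooth and the step size is restricted [10]. Sharp objective bounds in the smooth case are given in [11]. The results of [6, 10] are the closest to ours.

We show that the unmodified method has the rate $\mathcal O(1/t^2)$ on a large nonsmooth class in every dimension. Let $u=(x,y)$ and $F(u)=f(x)+g(y)+\iota_{\mathcal X\times\mathcal Y}(u)$, where $\iota$ denotes an indicator function.

**Assumption S** There are matrices $C_1,\dots,C_N$ and closed proper convex functions $\varphi_1,\dots,\varphi_N$ such that, for all $u$,

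$$F(u)=\sum_{i=1}^N\varphi_i(C_iu),\qquad \partial F(u)=\sum_{i=1}^NC_i^\top\partial\varphi_i(C_iu).\tag{1.4}$$

Each index $i$ is assigned one of three types:

- (a) $C_i$ has one row, and $\varphi_i$ is arbitrary;
- (b) $\varphi_i$ has a 1-Lipschitz gradient;
- (c) $\varphi_i$ is 1-strongly convex.

Other moduli in (b) and (c) are absorbed by scaling $C_i$. Let $C$ be the matrix obtained by stacking the $C_i$. The sum rule in (1.4) is automatic if $C$ is the identity, or if each $\varphi_i$ is finite-valued or polyhedral [12, Theorems 23.8 and 23.9]. We call the problem *coordinatewise separable* if $C$ is the identity and all terms have type (a). This is the setting of monotropic programming [13]. Terms of type (a) already cover linear programs, network flows with arbitrary convex costs, and regression with any finite convex loss and an $\ell_1$ or anisotropic total variation penalty.

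Under Assumption S we prove the following.

1. For all $t\ge1$, $\|w^t-w^{t+1}\|_{\mathcal T}^2\le c_0^2\chi^2R^2/t^2$. Here $c_0$ depends only on $\theta$, and $\chi$ is an explicit matrix condition number independent of $b$ and the $\varphi_i$ (Theorem 3.1). In consequence, the gap and the KKT residual are $\mathcal O(1/t)$ without averaging.
2. If types (b) and (c) do not both occur, then $\|w^t-w^{t+1}\|_{\mathcal T}^2\le(1+o(1))R^2/t^2$ for fixed matrices and parameters, uniformly in $b$, the $\varphi_i$ and $w^0$ (Theorem 3.2).
3. For coordinatewise separable problems with $(A\ B)\ne0$, the constant 1 is exact. If also $\mathcal T\succ0$, the factor $\chi$ in a bound valid for all $t$ is necessary, up to constants depending on $\theta$, $\|(A\ B)\|$ and the extreme eigenvalues of $\mathcal T$ (Theorem 4.1).

Assumption S is not made in [2]. Some such restriction is unavoidable, since Example 4.1 attains the order (1.3) with a single bivariate term.

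Section 2 collects estimates valid for all convex problems. Section 3 proves the upper bounds, Section 4 gives lower bounds and examples, and Section 5 concludes.

## 2 Preliminaries

The symbols $c,c_0,c_1$ denote positive constants depending only on $\theta$, and $c$ may change from line to line. Norms without subscripts are Euclidean or spectral, and $\dagger$ denotes the Moore–Penrose inverse.

Put $P=(A\ B)$, $w=(u,\lambda)$, $\Phi(u)=f(x)+g(y)$, $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^l$, and

$$\mathcal F(w)=\begin{pmatrix}-P^\top\lambda\\Pu-b\end{pmatrix},\qquad
\mathcal K(w)=\big(\partial F(u)\times\{0\}\big)+\mathcal F(w).\tag{2.1}$$

The linear part of $\mathcal F$ is skew-symmetric, so $\mathcal K$ is monotone. The set of KKT points is $\Omega^*=\mathcal K^{-1}(0)$. Following [1, 2], define

$$\mathcal T=\begin{pmatrix}G_1&0&0\\0&G_2+\frac\rho\theta B^\top B&\frac{1-\theta}\theta B^\top\\0&\frac{1-\theta}\theta B&\frac1{\rho\theta}I_l\end{pmatrix},\qquad
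\mathcal M=\begin{pmatrix}I_n&0&0\\0&I_m&0\\0&-\rho B&\theta I_l\end{pmatrix},\tag{2.2}$$

and $\mathcal N=\operatorname{diag}(G_1,G_2,\frac{2-\theta}\rho I_l)$.

**Lemma 2.1** Let $e=(e_x,e_y,e_\lambda)$ and write $\mathcal Me=(e_x,e_y,\zeta)$. Then

(I) $\mathcal T\succeq0$ and $\mathcal{TM}+\mathcal M^\top\mathcal T-\mathcal M^\top\mathcal{TM}=\mathcal N$;

(II) $\|e\|_{\mathcal T}+\|e\|_{\mathcal N}\le c\|\mathcal Me\|_{\mathcal T}$;

(III) $\|\mathcal Me\|_{\mathcal T}^2\le c\|e\|_{\mathcal N}^2-2\langle e_y,B^\top\zeta\rangle$.

**Proof** The identity in (I) follows by multiplication. Since $\zeta=\theta e_\lambda-\rho Be_y$,

$$\begin{aligned}
\|\mathcal Me\|_{\mathcal T}^2-\|e_x\|_{G_1}^2-\|e_y\|_{G_2}^2
&=\frac{\|\rho Be_y+(1-\theta)\zeta\|^2+\theta(2-\theta)\|\zeta\|^2}{\rho\theta}\\
&=\frac\theta\rho\|e_\lambda\|^2-2\langle e_y,B^\top\zeta\rangle.
\end{aligned}$$

The second expression gives (III). The first gives $\mathcal T\succeq0$, because $\mathcal M$ is invertible. It also bounds $\|e_x\|_{G_1}$, $\|e_y\|_{G_2}$, $\rho^{-1/2}\|\zeta\|$, $\rho^{1/2}\|Be_y\|$, and hence $\rho^{-1/2}\|e_\lambda\|$, by $c\|\mathcal Me\|_{\mathcal T}$. This proves (II). ∎

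Introduce the auxiliary sequences

$$\bar\lambda^k=\lambda^k-\rho(Ax^{k+1}+By^k-b),\qquad \bar w^k=(\bar u^k,\bar\lambda^k)=(x^{k+1},y^{k+1},\bar\lambda^k),\qquad e^k=w^k-\bar w^k.$$

The multiplier updates give $w^k-w^{k+1}=\mathcal Me^k$. The optimality conditions of the subproblems are

$$\begin{aligned}
p^{k+1}&:=A^\top\bar\lambda^k+G_1(x^k-x^{k+1})\in\partial(f+\iota_{\mathcal X})(x^{k+1}),\\
q^{k+1}&:=B^\top\lambda^{k+1}+G_2(y^k-y^{k+1})\in\partial(g+\iota_{\mathcal Y})(y^{k+1}).
\end{aligned}\tag{2.3}$$

Substitution yields

$$\mathcal T(w^k-w^{k+1})=(p^{k+1},q^{k+1},0)+\mathcal F(\bar w^k)\in\mathcal K(\bar w^k).\tag{2.4}$$

Fix $w^*\in\Omega^*$ and set

$$z_k=\mathcal T^{1/2}(w^k-w^*),\quad \bar z_k=\mathcal T^{1/2}(\bar w^k-w^*),\quad v_k=z_k-z_{k+1},\quad r_k=\|v_k\|.$$

Thus $r_t^2$ is the quantity in (1.3). We also allow the index $*$, which stands for the constant run at $w^*$. For it, $*+1=*$ and $z_*=\bar z_*=v_*=e^*=0$. By (2.4) and skew-symmetry,

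$$\begin{aligned}
\mu_{jk}&:=\langle v_j-v_k,\bar z_j-\bar z_k\rangle\\
&=\langle p^{j+1}-p^{k+1},x^{j+1}-x^{k+1}\rangle+\langle q^{j+1}-q^{k+1},y^{j+1}-y^{k+1}\rangle,
\end{aligned}\tag{2.5}$$

and both terms on the right are nonnegative.

**Lemma 2.2** For all indices $j,k$,

$$\|z_j-z_k\|^2-\|z_{j+1}-z_{k+1}\|^2=2\mu_{jk}+\|e^j-e^k\|_{\mathcal N}^2.\tag{2.6}$$

In particular, $\|z_k\|$ and $r_k$ are nonincreasing, $r_k\le2R$, and $\sum_k\mu_{k*}\le R^2/2$. Moreover, for all integers $t,i,j\ge0$,

$$\sum_{k>t}\big(\mu_{k+i,k+j}+\|v_{k+i}-v_{k+j}\|^2\big)\le c(i-j)^2r_t^2.\tag{2.7}$$

**Proof** The left side of (2.6) equals $2\langle z_j-z_k,v_j-v_k\rangle-\|v_j-v_k\|^2$. Insert $z_k=\bar z_k+\mathcal T^{1/2}e^k$ and $v_k=\mathcal T^{1/2}\mathcal Me^k$, and apply Lemma 2.1(I). This proves (2.6). The pairs $(k,*)$ and $(k,k+1)$ give the stated consequences.

Telescoping (2.6) gives

$$2\sum_{k>t}\mu_{k+i,k+j}\le\|z_{t+1+i}-z_{t+1+j}\|^2\le(i-j)^2r_t^2.$$

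For the other part of (2.7), write $\Delta^2y^k=y^k-2y^{k+1}+y^{k+2}$, and similarly for other sequences. For $k\ge1$, (2.3) gives

$$B^\top\Delta^2\lambda^k=\Delta^2q^k-G_2(\Delta^2y^{k-1}-\Delta^2y^k).$$

By the parallelogram identity, monotonicity and (2.5),

$$\langle\Delta^2y^k,\Delta^2q^k\rangle
=2\sum_{s=k}^{k+1}\langle y^s-y^{s+1},q^s-q^{s+1}\rangle-\langle y^k-y^{k+2},q^k-q^{k+2}\rangle\ge-\mu_{k-1,k+1}.$$

Also, $2\langle\Delta^2y^k,G_2(\Delta^2y^{k-1}-\Delta^2y^k)\rangle\le\|\Delta^2y^{k-1}\|_{G_2}^2\le\|e^{k-1}-e^k\|_{\mathcal N}^2$. Lemma 2.1(III) with $e=e^k-e^{k+1}$ therefore yields

$$\|v_k-v_{k+1}\|^2\le c\|e^k-e^{k+1}\|_{\mathcal N}^2+\|e^{k-1}-e^k\|_{\mathcal N}^2+2\mu_{k-1,k+1}.$$

By (2.6), the sum of the right side over $k>t$ is at most $cr_t^2$. Minkowski's inequality extends this estimate from lag 1 to lag $|i-j|$. ∎

## 3 Worst-case iteration complexity of the GPRSM (1.2)

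Assumption S is in force in this section. Call $J\subseteq\{1,\dots,N\}$ *admissible* if it contains every index of type (c) and none of type (b). Let $I$ denote its complement, and let $C_J$ stack the $C_i$ with $i\in J$. Define

$$L_J=\begin{pmatrix}P\\C_J\end{pmatrix},\qquad
\kappa=\max_{J\text{ admissible}}\|L_J^\dagger\|,\qquad
\chi=1+\kappa\sqrt{(\|\mathcal T\|+\|C\|^2)(\|\mathcal T\|+1)}.\tag{3.1}$$

The number $\kappa$ is finite for all matrices. It is a condition measure of the kind that occurs in Hoffman's bound [14], although (1.1) need not satisfy any error bound.

By (1.4) and (2.4), for each index $k$, including $*$, we can put $\xi_i^k=C_i\bar u^k$ and choose $\eta_i^k\in\partial\varphi_i(\xi_i^k)$ so that

$$\mathcal T^{1/2}v_k=(C^\top\eta^k-P^\top\bar\lambda^k,\ P\bar u^k-b).\tag{3.2}$$

Consequently $\mu_{jk}=\sum_i\mu^i_{jk}$, where $\mu^i_{jk}=\langle\eta_i^j-\eta_i^k,\xi_i^j-\xi_i^k\rangle\ge0$.

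We use two standard sets of facts. First, the Bregman distances

$$D_i(k,j)=\varphi_i(\xi_i^k)-\varphi_i(\xi_i^j)-\langle\eta_i^j,\xi_i^k-\xi_i^j\rangle\ge0$$

satisfy $D_i(k,j)+D_i(j,k)=\mu^i_{jk}$ and the three-point identity [15]

$$\langle\eta_i^j-\eta_i^k,\xi_i^k-\xi_i^\ell\rangle=D_i(\ell,j)-D_i(\ell,k)-D_i(k,j).\tag{3.3}$$

Second, let $\mathcal S$ be a finite set of indices. Let $X_i$ and $Y_i$ be the diameters of $\{\xi_i^k\}_{k\in\mathcal S}$ and $\{\eta_i^k\}_{k\in\mathcal S}$. Then

$$\max_{j,k\in\mathcal S}\mu^i_{jk}\ \ge\
\begin{cases}X_iY_i&\text{for type (a)},\\Y_i^2&\text{for type (b)},\\X_i^2&\text{for type (c)}.\end{cases}\tag{3.4}$$

For type (a), the graph of $\partial\varphi_i$ is totally ordered in $\mathbb R^2$, so one pair of indices realizes both diameters. The other two cases are cocoercivity [16] and strong monotonicity.

The next lemma removes the skew-symmetric part of $\mathcal K$, up to a controlled error, by exchanging the roles of $\xi_i$ and $\eta_i$ on $J$.

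**Lemma 3.1** Let $(v,\bar z,u,\lambda,\xi,\eta)$ be the difference of the tuples $(v_k,\bar z_k,\bar u^k,\bar\lambda^k,\xi^k,\eta^k)$ at two indices. Let primes denote a second such difference. For every admissible $J$,

$$\big|\langle v,\bar z'\rangle-\langle\eta_I,\xi'_I\rangle-\langle\xi_J,\eta'_J\rangle\big|
\le\chi\big(\|(v,\eta_I)\|\,\|(v',\xi'_J)\|+\|(v',\eta'_I)\|\,\|(v,\xi_J)\|\big).$$

**Proof** By (3.2), $\langle v,\bar z'\rangle=\langle\eta,\xi'\rangle-\langle\lambda,Pu'\rangle+\langle Pu,\lambda'\rangle$. The expression inside the absolute value therefore equals

$$\langle C_J^\top\eta_J-P^\top\lambda,u'\rangle-\langle C_J^\top\eta'_J-P^\top\lambda',u\rangle.$$

The vector $C_J^\top\eta_J-P^\top\lambda$ lies in the row space of $L_J$. In the first product we may thus replace $u'$ by $L_J^\dagger L_Ju'$. From (3.2),

$$\|C_J^\top\eta_J-P^\top\lambda\|\le\|\mathcal T\|^{1/2}\|v\|+\|C\|\|\eta_I\|,\qquad
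\|L_Ju'\|^2\le\|\mathcal T\|\|v'\|^2+\|\xi'_J\|^2.$$

So the first product has absolute value at most $\chi\|(v,\eta_I)\|\|(v',\xi'_J)\|$. The second is treated symmetrically. ∎

### 3.1 A worst-case O(1/t²) iteration complexity in a nonergodic sense

We first derive a three-point inequality. It is related to angle-boundedness of monotone operators [16].

**Lemma 3.2** For all indices $j,k,\ell$,

$$|\langle v_j-v_k,\bar z_k-\bar z_\ell\rangle|
\le3\chi\big(\mu_{jk}+\mu_{k\ell}+\mu_{j\ell}+\|v_j-v_k\|^2+\|v_k-v_\ell\|^2\big).$$

**Proof** Let $\mathcal S=\{j,k,\ell\}$ and $\mu=\mu_{jk}+\mu_{k\ell}+\mu_{j\ell}$. Let $J$ consist of the indices of type (c) and those of type (a) with $X_i\le Y_i$. Apply Lemma 3.1 to the differences at $(j,k)$ and $(k,\ell)$.

By (3.4), each of $\|\eta_I\|^2$, $\|\eta'_I\|^2$, $\|\xi_J\|^2$ and $\|\xi'_J\|^2$ is at most $\mu$. Identity (3.3) on $I$, and the same identity with $j$ and $\ell$ interchanged on $J$, give

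$$|\langle\eta_I,\xi'_I\rangle|+|\langle\xi_J,\eta'_J\rangle|\le\mu.$$

The claim follows because $\chi\ge1$. ∎

Let $a_k^h=(z_k-z_{k+h})/h$ be the mean of $h$ consecutive steps. We show next that individual steps are close to these means.

**Lemma 3.3** There is $c_1\ge1$ such that, for every $t\ge0$ and every $H\in\{1,2,4,\dots\}$,

$$\sum_{k>t}\|v_{k+H}-a_k^H\|^2\le c_1\chi Hr_t^2.$$

**Proof** Fix $h\ge1$. Put $d_k=z_k-2z_{k+h}+z_{k+2h}$, and define $\bar d_k$ in the same way from $\bar z$. Then

$$d_k=h(a_k^h-a_{k+h}^h)=\sum_{j=k}^{k+h-1}(v_j-v_{j+h}),$$

and, for each $j$,

$$\bar d_k=-(\bar z_{j+h}-\bar z_k)+2(\bar z_{j+h}-\bar z_{k+h})-(\bar z_{j+h}-\bar z_{k+2h}).$$

Thus Lemma 3.2 applies to each of the three terms of $\langle v_j-v_{j+h},\bar d_k\rangle$, and all indices involved lie in $[k,k+2h]$. For a fixed offset $j-k$, (2.7) bounds the sum over $k>t$ by $c\chi h^2r_t^2$. There are $h$ offsets, so

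$$\sum_{k>t}|\langle d_k,\bar d_k\rangle|\le c\chi h^3r_t^2.$$

Lemma 2.1(II) gives $\|d_k-\bar d_k\|\le c\|v_k-2v_{k+h}+v_{k+2h}\|$. Hence $\sum_{k>t}\|d_k-\bar d_k\|^2\le ch^2r_t^2$ by (2.7). Since $\|d_k\|^2\le2\langle d_k,\bar d_k\rangle+\|d_k-\bar d_k\|^2$, we obtain

$$\sum_{k>t}\|a_k^h-a_{k+h}^h\|^2\le c\chi hr_t^2.\tag{3.5}$$

Finally, $a_k^1=v_k$ and $a_k^h-a_k^{2h}=\frac12(a_k^h-a_{k+h}^h)$. Therefore

$$v_{k+H}-a_k^H=(a_{k+H}^H-a_k^H)+\frac12\sum_{h=2^s<H}(a_{k+H}^h-a_{k+H+h}^h).$$

Apply Minkowski's inequality and (3.5), and sum the geometric series in $\sqrt h$. ∎

**Theorem 3.1** Under Assumption S, every sequence generated by (1.2) satisfies, for all $w^*\in\Omega^*$ and $t\ge1$,

$$\|w^t-w^{t+1}\|_{\mathcal T}^2\le\frac{c_0^2\chi^2}{t^2}\|w^0-w^*\|_{\mathcal T}^2.\tag{3.6}$$

Here $c_0$ depends only on $\alpha+\gamma$, and $\chi$ is given by (3.1).

**Proof** We prove $tr_t\le2048c_1\chi R$ by strong induction. Put $s=\lfloor t/3\rfloor$. If $s<64c_1\chi$, then $t\le194c_1\chi$, and $r_t\le2R$ suffices.

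Otherwise $3s\le t\le4s$, and there is a power of two $H$ with

$$\frac s{128c_1\chi}<H\le\frac s{64c_1\chi}.$$

For $s<k\le2s$ we have $\|v_{k+H}\|\ge r_t$ and $\|a_k^H\|\le2R/H$. Lemma 3.3 and Minkowski's inequality give

$$r_t\le\sqrt{c_1\chi H/s}\;r_s+\frac{2R}H\le\frac{r_s}8+\frac{256c_1\chi R}s.$$

Hence $tr_t\le\frac12sr_s+1024c_1\chi R$, which closes the induction. ∎

The gap that [2, Theorem 3.2] controls at an average can now be controlled, with the same order in $t$, at the last iterate.

**Corollary 3.1** Under Assumption S, for all $t\ge1$ and $w\in\Omega$,

$$\operatorname{dist}(0,\mathcal K(\bar w^t))\le\frac{c_0\chi\|\mathcal T\|^{1/2}R}t,$$

$$\Phi(\bar u^t)-\Phi(u)+(\bar w^t-w)^\top\mathcal F(w)\le\frac{c\chi R\,(R+\|w-w^0\|_{\mathcal T})}t.$$

If $\mathcal T\succ0$, then each fixed run converges to a point of $\Omega^*$ and has $r_t^2=o(1/t^2)$.

**Proof** The first bound follows from (2.4) and (3.6). By (2.4), convexity and skew-symmetry, the gap is at most $\|\bar w^t-w\|_{\mathcal T}\,r_t$. Lemmas 2.1(II) and 2.2 give $\|\bar w^t-w^0\|_{\mathcal T}\le cR$, which proves the second bound.

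If $\mathcal T\succ0$, then $\{w^k\}$ is bounded and $e^k\to0$. The graph of $\mathcal K$ is closed, so every cluster point lies in $\Omega^*$. By Lemma 2.2 the whole sequence converges to such a point $w^\infty$. Apply (3.6) with starting point $w^{\lfloor t/2\rfloor}$ and $w^*=w^\infty$. ∎

### 3.2 The asymptotic worst-case constant

Fix $A,B,G_1,G_2,\rho,\alpha,\gamma$, the matrices $C_i$ and their types. Define

$$W(t)=\sup\frac{\|w^t-w^{t+1}\|_{\mathcal T}}{\|w^0-w^*\|_{\mathcal T}}.$$

The supremum is over all problems (1.1) that satisfy Assumption S with these data, all runs of (1.2), and all $w^*\in\Omega^*$ for which the denominator is positive. In particular, $b$ and the $\varphi_i$ may depend on $t$.

Theorem 3.1 says that $tW(t)\le c_0\chi$. To remove $\chi$ in the limit, we show that small steps $v_k$ behave approximately like subgradients of one convex function.

**Lemma 3.4** Suppose that types (b) and (c) do not both occur. Let $\mathcal S$ be a finite set of indices containing $*$. Let $\omega\in(0,1)$ and $\mu>0$ satisfy

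$$\mu_{jk}\le\mu,\qquad\|v_j-v_k\|^2\le\omega^{2N+2}\mu\qquad(j,k\in\mathcal S).$$

Then there are numbers $\psi_k\in[0,\mu_{k*}]$ such that

$$\psi_k-\psi_j\ge\langle v_j,\bar z_k-\bar z_j\rangle-2(N+1)\chi\omega\mu\qquad(j,k\in\mathcal S).$$

**Proof** Consider the $N+1$ disjoint intervals $(\omega^{2s+2},\omega^{2s}]$. We take $s=0,\dots,N$ if type (c) is absent, and $s=-N-1,\dots,-1$ otherwise. One of these intervals contains none of the ratios $X_i/Y_i$ with $i$ of type (a) and $Y_i>0$. For that interval put $\tau=\omega^s$.

Let $J$ consist of the indices of type (c) and those of type (a) with $X_i\le\omega^2\tau^2Y_i$. Every other index of type (a) has $Y_i=0$ or $X_i>\tau^2Y_i$. Moreover, $\tau\le1$ if type (b) occurs, and $\omega\tau\ge1$ if type (c) occurs. Thus (3.4) gives

$$Y_i^2\le\mu/\tau^2\quad(i\in I),\qquad X_i^2\le\omega^2\tau^2\mu\quad(i\in J).$$

Since $\omega^{2N+2}\le\min\{\tau^{-2},\omega^2\tau^2\}$, every difference at two indices of $\mathcal S$ satisfies

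$$\|(v,\eta_I)\|^2\le(N+1)\mu/\tau^2,\qquad\|(v,\xi_J)\|^2\le(N+1)\omega^2\tau^2\mu.$$

Lemma 3.1 for the differences at $(j,*)$ and $(k,j)$ now gives

$$\langle v_j,\bar z_k-\bar z_j\rangle\le\sum_{i\in I}\langle\eta_i^j-\eta_i^*,\xi_i^k-\xi_i^j\rangle+\sum_{i\in J}\langle\xi_i^j-\xi_i^*,\eta_i^k-\eta_i^j\rangle+2(N+1)\chi\omega\mu.$$

By (3.3), a term of the first sum is at most $D_i(k,*)-D_i(j,*)$, and a term of the second is at most $D_i(*,k)-D_i(*,j)$. So we may take

$$\psi_k=\sum_{i\in I}D_i(k,*)+\sum_{i\in J}D_i(*,k).\qquad∎$$

The last step adapts the classical energy estimate for convex gradient flows [17].

**Theorem 3.2** Under Assumption S, if types (b) and (c) do not both occur, then

$$\limsup_{t\to\infty}tW(t)\le1.$$

**Proof** Fix $\varepsilon,\delta,\omega\in(0,1/4)$ and put $\Lambda=c_0\chi/\varepsilon$. Let $t\ge\max\{1/\delta,\Lambda\omega^{-2N-2}\}$. Set $t_0=\lceil\varepsilon t\rceil$, and choose a power of two $H\in(\delta t/2,\delta t]$.

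Consider any run with $R>0$. Theorem 3.1 gives $r_{t_0}\le\Lambda R/t$. For $j,k\in\mathcal S=\{t_0,\dots,t\}\cup\{*\}$, (2.6) implies

$$\mu_{jk}\le\|z_j-z_k\|\|v_j-v_k\|\le\mu:=4\Lambda R^2/t.$$

Also $\|v_j-v_k\|^2\le\mu\Lambda/t$, so Lemma 3.4 applies. We use it with $j=k+H$, where $t_0<k\le t-H$. Since $\|\bar z_k-z_k\|\le cr_k$ and $\|v_{k+H}\|\ge r_t$,

$$\frac{\psi_k-\psi_{k+H}}H\ge r_t^2-\frac{\Lambda R}t\|v_{k+H}-a_k^H\|-\frac{c\Lambda^2R^2}{Ht^2}-\frac{8(N+1)\chi\omega\Lambda R^2}{Ht}.$$

Multiply by $k-t_0$ and sum over these $k$. On the left, each $\psi_k\ge0$ receives a coefficient of at most 1. The left side is therefore at most $\sum_k\mu_{k*}\le R^2/2$. On the right, Lemma 3.3 and the Cauchy–Schwarz inequality give

$$\sum_{t_0<k\le t-H}\|v_{k+H}-a_k^H\|\le\sqrt{c_1\chi Ht}\;r_{t_0}\le\Lambda R\sqrt{c_1\chi\delta}.$$

It follows that

$$(t-H-t_0)^2\frac{r_t^2}{R^2}\le1+2\Lambda^2\sqrt{c_1\chi\delta}+\frac{c\Lambda^2}{\delta t}+\frac{32(N+1)\chi\Lambda\omega}\delta.$$

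The right side does not depend on the problem or the run. Hence

$$(1-\varepsilon-\delta)^2\limsup_{t\to\infty}t^2W(t)^2\le1+2\Lambda^2\sqrt{c_1\chi\delta}+\frac{32(N+1)\chi\Lambda\omega}\delta.$$

Let $\omega\to0$, then $\delta\to0$, and finally $\varepsilon\to0$. ∎

## 4 Examples

### 4.1 Worst-case instances

The following lower bounds hold for each fixed constraint matrix.

**Theorem 4.1** Consider coordinatewise separable problems with any fixed $P=(A\ B)\ne0$ and any fixed parameters as in Section 1.

(I) $\lim_{t\to\infty}tW(t)=1$.

(II) If $\mathcal T\succ0$, then $c'\chi\le\sup_{t\ge1}tW(t)\le c_0\chi$, where $c'>0$ depends only on $\theta$, $\|P\|$ and the extreme eigenvalues of $\mathcal T$.

**Proof** (I) Choose a coordinate vector $\hat u$ with $\pi=P\hat u\ne0$. Given $t$, let

$$\beta=\frac1{\rho(\theta t+2)},\qquad b=\beta\pi,\qquad F(u)=\sum_i|(P^\top\pi)_i|\,|u_i|.$$

Then $w^*=(\beta\hat u,\pi)$ is a KKT point. The subproblems are convex, piecewise quadratic and bounded below, so they are solvable.

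We claim that $w^k=(0,k\theta\rho\beta\pi)$, for $0\le k\le t+1$, is the beginning of a run. Indeed, for $k\le t$ both $\bar\lambda^k=(k\theta+1)\rho\beta\pi$ and $\lambda^{k+1}$ lie on the segment $[0,\pi]$. Thus (2.3) holds with $x^{k+1}=0$ and $y^{k+1}=0$. Therefore

$$tW(t)\ge\frac{\theta t}{\theta t+2}\cdot\frac{\|(0,\pi)\|_{\mathcal T}}{\|(\beta\hat u,\pi)\|_{\mathcal T}}\longrightarrow1.$$

Theorem 3.2 supplies the reverse inequality.

(II) Let $\Gamma=\sup_{t\ge1}tW(t)$ and $\nu=\lambda_{\min}(\mathcal T)$. By (I) and Theorem 3.1, $1\le\Gamma\le c_0\chi$. Take a nonzero column submatrix $P_I$, and put $\sigma=1/\|P_I^\dagger\|$. Let $b=0$, let $\varphi_i=0$ for $i\in I$, and let $\varphi_i=\iota_{\{0\}}$ otherwise.

Start from $w^0=(u^0,0)$, where $u^0$ is supported on $I$ and $u_I^0$ is a unit right singular vector of $P_I$ for $\sigma$. By Corollary 3.1 the run converges, and we take its limit as $w^*$. Since $u_I^0\perp\ker P_I$ and $u_I^*\in\ker P_I$, we have $R\ge\sqrt\nu$.

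The vector $(0,Pu^0)$ belongs to $\mathcal K(w^0)$ and has norm $\sigma$. Monotonicity, (2.4) and Lemma 2.1 give

$$\tfrac12r_0^2\le\langle\mathcal{TM}e^0,e^0\rangle\le\sigma\|e^0\|\le c\sigma\nu^{-1/2}r_0.$$

In this problem $\mu_{k*}=0$ for all $k$. By (2.6) and Lemma 2.1(II),

$$R^2=\sum_{k\ge0}\|e^k\|_{\mathcal N}^2\le c\Big(r_0^2+\int_0^\infty\min\{r_0^2,\Gamma^2R^2/s^2\}\,ds\Big)\le c\,\Gamma Rr_0.$$

Together these estimates give $\|P_I^\dagger\|\le c\Gamma/\nu$ for every $I$.

Now let $J$ be the complement of $I$. For any $u$, replacing $u_I$ by $P_I^\dagger(Pu-P_Ju_J)$ leaves $L_Ju=(Pu,u_J)$ unchanged. Hence $\|L_J^\dagger\|\le1+(1+\|P\|)\|P_I^\dagger\|$. By (3.1) and $\Gamma\ge1$, we conclude that $\chi\le\Gamma/c'$. ∎

Type (a) cannot be extended to functions of two variables. The next example adapts the nearly parallel subspaces used in [6, 7] to (1.2).

**Example 4.1** Let $f=g=0$, $A=(1\ \ 0)$, $B=1$, $b=0$, $\rho=1$, $G_1=I_2$ and $G_2=0$. Given $t\ge1$, put $\phi=(8t)^{-1/2}$. Let $\mathcal Y=\{0\}$, and let $\mathcal X$ be the line spanned by the unit vector $(\phi,\sqrt{1-\phi^2})$. Take $w^*=0$ and $0\ne w^0\in\Omega$. If $s_k$ is the coordinate of $x^k$ along $\mathcal X$, then

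$$s_{k+1}=\frac{s_k+\phi\lambda^k}{1+\phi^2},\qquad\bar\lambda^k=\frac{\lambda^k-\phi s_k}{1+\phi^2},\qquad\lambda^{k+1}=\lambda^k-\theta\phi s_{k+1}.$$

We have $\|z_k\|^2=s_k^2+(\lambda^k)^2/\theta$ and $s_{k+1}^2+(\bar\lambda^k)^2=(s_k^2+(\lambda^k)^2)/(1+\phi^2)$. Thus

$$\begin{aligned}
r_k^2&=\phi^2\big((\bar\lambda^k)^2+\theta s_{k+1}^2\big)\ge\tfrac12\min\{1,\theta\}^2\phi^2\|z_k\|^2,\\
\|z_k\|^2-\|z_{k+1}\|^2&=\phi^2\big((\bar\lambda^k)^2+(2-\theta)s_{k+1}^2\big)\le4\phi^2\|z_k\|^2.
\end{aligned}$$

Hence $\|z_t\|^2\ge R^2/2$ and $r_t^2\ge\min\{1,\theta\}^2R^2/(32t)$. Among the problem data and parameters, only the bivariate term $\iota_{\mathcal X}$ depends on $t$.

### 4.2 The Lasso, correlation matrices and network problems

Both models tested in [2] satisfy the hypotheses of Theorems 3.1 and 3.2.

For the Lasso, $\min\{\frac12\|Ex-q\|^2+\tau\|y\|_1\mid x=y\}$, the loss has type (b) with $C_1=(E\ \ 0)$, and the remaining terms have type (a). After a permutation, $L_J$ is block diagonal with blocks $(1\ \ {-1})$ and $\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$. So $\kappa<2$, and $\chi$ depends on $E$ only through $\|E\|$.

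In the calibration of correlation matrices, the constraint is $X=Y$. Each block is half a squared Frobenius distance plus an indicator function, so both have type (c). Here $\kappa=1$ and $\chi=2+\|\mathcal T\|$.

Finally, suppose that all terms have type (a) and that $\binom PC$ is totally unimodular, as for network flows with convex arc costs. If $L_J$ has rank $d\ge1$, it has a nonsingular $d\times d$ submatrix whose inverse has entries in $\{0,\pm1\}$. Interlacing of singular values gives $\|L_J^\dagger\|\le d$. Thus $\kappa\le n+m$ for arbitrary convex costs.

## 5 Conclusions

Under Assumption S, the nonergodic complexity of the GPRSM improves from $\mathcal O(1/t)$ to $\mathcal O(1/t^2)$ for every $\alpha+\gamma\in(0,2)$ and all positive semidefinite proximal terms. The gap and the KKT residual are then $\mathcal O(1/t)$ at the last iterate. For coordinatewise separable problems with a fixed nonzero constraint matrix, the worst-case squared residual is asymptotic to $R^2/t^2$. We have not determined how large $t$ must be for this asymptotic constant to take effect.
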